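\documentclass{article}

\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\usepackage{amsfonts,amsmath,amssymb}
\numberwithin{equation}{section}

\begin{document}

\title{The Finite-Time Turnpike Phenomenon for Nodal Profiles:
$L^1$-Tracking Terms and Zeros on the Imaginary Axis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study linear optimal control problems whose objective is the sum of a
quadratic control cost and the $L^1$-norm in time of the distance between an
output (a nodal profile) and a constant target. We ask when the optimal output
equals the target outside two boundary layers whose length does not depend on
the time horizon. For controllable and observable ordinary differential
equations, with the cost centered at a steady state, this happens for every norm
and every positive weight if the Rosenbrock matrix has full row rank on the
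imaginary axis. The length of the layers is then bounded on bounded sets of
initial states. If every constant output is holdable and the norm is polyhedral,
the rank condition is also necessary for this property. We then treat
infinite-dimensional systems whose impulse response consists of summable point
masses and an integrable density, and whose free response converges. If the
transfer function is uniformly surjective on the imaginary axis, the target is
attained exactly for all weights above a sharp explicit threshold. A network
with a closed side branch shows that exact controllability of the nodal profile
does not suffice, however large the weight.
\end{abstract}

\section{Introduction}

Turnpike theorems say that the solutions of optimal control problems on long
time intervals stay close to a steady state most of the time, see the surveys
\cite{FG} and \cite{TZ}. For hyperbolic boundary control problems such results
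are given in \cite{GH}, and for gas networks in \cite{GHSZ}. In these
applications one is mainly interested in the trace of the state at a customer's
node. This has led to the notion of exact controllability of nodal profiles
\cite{GHS}.

Gugat, Schuster and Zuazua \cite{GSZ} showed that with a non-smooth tracking term
the turnpike can be reached exactly. For scalar ordinary differential equations
they use the plain $L^1$-norm in time, so that the optimization itself selects
the arrival time. In their results for general systems the arrival time $t_0$ is
written into the objective function. In particular, their theorem on nodal
profiles uses the $L^2$-norm on $(t_0,T)$, with a weight that must exceed a bound
involving the controllability constant for the horizon $T$. Gugat \cite{G22}
brings a string to rest with a time-dependent weight. Weng, Chitour and Mason
\cite{WCM} obtain arrival in finite time for chains of integrators with
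homogeneous, positive definite costs on the whole state.

In this paper we ask what the plain $L^1$-norm does to a nodal profile. Is the
desired profile attained exactly after a time that is independent of the
horizon? Controllability does not decide this question. The obstruction is a
zero of the transfer function on the imaginary axis, that is, a frequency that
the system does not transmit. In finite dimension, zeros in the right
half-plane and high relative degrees do no harm, and no homogeneity is needed.

There are two precedents outside turnpike theory. First, functionals that combine
$\int|y|$ with the squared $L^2$-norm of a derivative of $y$ have minimizers with
compact support, see Berkovitz and Pollard \cite{BP}, Redheffer \cite{R} and
Bernis \cite{B}. This corresponds to a single chain of integrators. The local
part of our proof of Theorem \ref{thm1} adapts the energy method of \cite{B} and
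\cite{ADS} to systems with several outputs and with zero dynamics. Second, in
$L^1$-optimal feedback design \cite{DP} and in discrete-time $\ell_1/H_2$ design
\cite{SDV}, optimal responses have bounded support because a dual variable
decays. The proof of Theorem \ref{thm3} ends with this observation, and the work
there is to obtain the decay pointwise in time.

The paper is organized as follows. Section \ref{ode} deals with ordinary
differential equations. After an example, we show that a rank condition on the
imaginary axis implies the finite-time turnpike property of the output
(Theorem \ref{thm1}). We then prove the converse for polyhedral norms, provided
that every constant output is holdable (Theorem \ref{thm2}). In Section
\ref{pde} we consider stable infinite-dimensional systems in input--output form.
Under a uniform rank condition we determine the threshold for the weight
(Theorem \ref{thm3}). Section \ref{examples} applies the results to a vibration
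absorber, to the hyperbolic system from \cite{GSZ} and to a network. Section
\ref{conclusion} lists the cases that remain open.

We write $|\cdot|$ for Euclidean norms and the induced matrix norms. The output
space $\mathbb R^k$ carries a further norm $\|\cdot\|$, with dual norm
$\|\cdot\|_*$. The constants $c$ may change from line to line and do not depend
on $T$.

\section{Output tracking for ordinary differential equations}\label{ode}

The following example shows the obstruction in its simplest form.

\begin{example}\label{ex1}
\rm Let $a\in\mathbb R$ and $\gamma>0$. Consider the problem
\[
\left\{
\begin{array}{l}
\min\limits_{u\in L^2(0,T)}\ \int_0^T \tfrac12 u^2+\gamma\,|y|\,dt
\quad\mbox{subject to}\\[2mm]
y'=-2y-z+u,\quad z'=y+a\,z,\quad y(0)=1,\quad z(0)=-1.
\end{array}\right.
\]
The system is controllable and observable from $y$. Its transfer function has
the single zero $a$. For $a\neq0$, Theorem \ref{thm1} below yields a time $t_0$
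such that, for all $T>2t_0$, the optimal output vanishes on $[t_0,T-t_0]$.
For $a=0$ this is false.

\begin{lemma}\label{lem1}
For $a=0$, $T=\infty$ and every $\gamma>0$, the optimal control is $u=0$ and the
optimal output is $y(t)=e^{-t}$.
\end{lemma}
{\bf Proof.} If the cost is finite, then $y\in L^1$, so $z$ has a limit. This
limit is zero, since otherwise $y$ would grow linearly by the first equation.
Hence $\int_0^\infty y\,dt=1$, and the cost is at least
$\gamma+\frac12\|u\|_{L^2}^2$. The control $u=0$ gives $y=e^{-t}$ and the cost
$\gamma$. $\Box$

We show below that the optimal outputs for finite $T$ converge to the one for
$T=\infty$. So for $a=0$ there is no such $t_0$.
\end{example}

\subsection{Optimality conditions and a normal form}

Let $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$ and
$C\in\mathbb R^{k\times n}$. Throughout Section \ref{ode} we assume that $(A,B)$
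is controllable and $(A,C)$ is observable. Let $Ax_d+Bu_d=0$ and $y_d=Cx_d$. We
call such an output value $y_d$ {\em holdable}. For $\gamma>0$ consider
\[
{\bf N}(T,\gamma)\left\{
\begin{array}{l}
\min\limits_{u\in L^2(0,T;\mathbb R^m)}\
\int_0^T \tfrac12|u-u_d|^2+\gamma\,\|y-y_d\|\,dt
\quad\mbox{subject to}\\[2mm]
x'=Ax+Bu,\quad y=Cx,\quad x(0)=x_0.
\end{array}\right.
\]
This problem has a unique solution $(u_T,x_T,y_T)$. We say that it has the
{\em finite-time turnpike property} if for every $R>0$ there is a $t_0$ such that
\[
y_T=y_d\ \mbox{ on }[t_0,T-t_0]\quad\mbox{whenever }|x_0-x_d|\le R
\mbox{ and }T>2t_0 .
\]
The relevant condition concerns the Rosenbrock matrix:
\begin{equation}\label{rank}
{\rm rank}\,\mathcal R(\omega)=n+k,\qquad\mbox{where }
\mathcal R(\omega)=\begin{pmatrix}A-i\omega I&B\\ C&0\end{pmatrix}.
\end{equation}
Since $(A,B)$ is controllable, (\ref{rank}) holds for $\omega=0$ if and only if
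every vector in $\mathbb R^k$ is holdable. For $m=k=1$ it says that $i\omega$ is
not a zero of the transfer function.

From now on we translate the variables so that $x_d=0$ and $u_d=0$. An
{\em extremal} is a trajectory together with functions $p$ and $w$ such that
\begin{equation}\label{ext}
-p'=A^\top p+C^\top w,\quad u=-B^\top p,\quad
\|w\|_*\le\gamma,\quad \langle w,y\rangle=\gamma\|y\| .
\end{equation}
By the subdifferential calculus for continuous convex functionals, the solution
of ${\bf N}(T,\gamma)$ is an extremal with $p(T)=0$. On every interval $I$ of
length one, observability and controllability give
\begin{equation}\label{obs}
\max_I|x|\le c\,\big(\|u\|_{L^2(I)}+\|y\|_{L^1(I)}\big),\qquad
\max_I|p|\le c\,\big(\|u\|_{L^2(I)}+1\big).
\end{equation}
The first inequality holds for all trajectories. In particular, $x(t)\to0$ along
every trajectory with finite cost on $(0,\infty)$.

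Let $V(x_0)$ be the infimum of the cost for $T=\infty$. The function $V$ is convex
and, by controllability, finite. The controls $u_T$, extended by zero, are bounded
in $L^2(0,\infty)$. By lower semicontinuity, each of their weak limit points for
$T\to\infty$ has cost at most $V(x_0)$. Thus ${\bf N}(\infty,\gamma)$ has a solution
$(u_\infty,x_\infty,y_\infty)$, which is unique by strict convexity, and
\begin{equation}\label{limit}
\lim_{T\to\infty}y_T(t)=y_\infty(t)\quad\mbox{for all }t\ge0 .
\end{equation}

We use the following theorem of Morse \cite{M}. Up to state feedback, output
injection and linear changes of coordinates, every linear system is a direct sum
of chains of integrators with one input and one output each, a part without
outputs, and an observable part without inputs. These transformations preserve
the rank of $\mathcal R(\omega)$. For the rest of Section \ref{ode} we assume
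(\ref{rank}) for $\omega=0$. Then the last part is absent. So there are
coordinates $x=(\xi,z)$, coordinates for $y$, an invertible matrix $(U_1\ U_0)$
and a matrix $F=(F_1\ F_0)$ such that
\begin{equation}\label{normal}
\begin{array}{ll}
u=U_1v+U_0v_0+Fx,\qquad& y=H\xi,\\[1mm]
\xi'=J\xi+Ev+L_1y,& z'=Zz+B_0v_0+L_0y .
\end{array}
\end{equation}
The variables $z$ and $v_0$ may be absent. The matrices $J,E,H$ describe $k$ chains
of lengths $n_i\ge1$. This means that for $\phi=(\phi_1,\dots,\phi_k)$, with the
notation
\[
[\phi]=\big(\phi_i^{(j)}\big)_{1\le i\le k,\ 0\le j<n_i},\qquad
\partial\phi=\big(\phi_i^{(n_i)}\big)_{1\le i\le k},
\]
we have $[\phi]'=J[\phi]+E\,\partial\phi$ and $H[\phi]=\phi$. For $k=1$ we make the
further triangular change of coordinates from $\xi$ to $[y]$, which modifies $F$
and gives $L_1=0$. We work in these coordinates. The change of output coordinates
only replaces $\|\cdot\|$ by another norm, and a polyhedral norm stays polyhedral.

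With $p=(\pi,\zeta)$ and $L^\top p=L_1^\top\pi+L_0^\top\zeta$, the first two equations
in (\ref{ext}) become
\begin{equation}\label{adj}
\begin{array}{ll}
-\pi'=J^\top\pi+H^\top(w+L^\top p)+F_1^\top u,\qquad& E^\top\pi=-U_1^\top u,\\[1mm]
-\zeta'=Z^\top\zeta+F_0^\top u,& B_0^\top\zeta=-U_0^\top u .
\end{array}
\end{equation}
Hence for $\phi_i\in H^{n_i}_{\rm loc}$ we have
\begin{equation}\label{test}
-\frac{d}{dt}\langle\pi,[\phi]\rangle
=\langle w+L^\top p,\phi\rangle+\langle u,\mathcal D\phi\rangle,
\qquad \mathcal D\phi=U_1\partial\phi+F_1[\phi].
\end{equation}
Let $Q$ be the orthogonal projection onto $\ker U_0^\top$. The matrix $QU_1$ is
injective because $(U_1\ U_0)$ is invertible. We have $Qu=QU_1v+QFx$, and the last
equation in (\ref{adj}) determines $(I-Q)u$ as a linear function of $\zeta$.
Moreover $v_0$ is a linear function of $(u,x)$. With $\theta=(z,\zeta)$ we obtain
constant matrices $M,M_1,\dots,M_4$ such that every extremal satisfies
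\begin{equation}\label{theta}
u=QU_1v+M_1\xi+M_2\theta,\qquad \theta'=M\theta+M_3\xi+M_4v .
\end{equation}

We call $(p,w)$ a {\em silent pair} if both functions are bounded on $\mathbb R$ and
satisfy $-p'=A^\top p+C^\top w$ and $B^\top p=0$.

\begin{lemma}\label{lem2}
Every silent pair satisfies $\pi=0$, $-\zeta'=Z^\top\zeta$ and $w=-L_0^\top\zeta$. It
is a trigonometric polynomial, and (\ref{rank}) fails at each of its frequencies.
\end{lemma}
{\bf Proof.} We use (\ref{adj}) with $u=0$. The last component of $\pi$ in each chain
vanishes, and successive differentiation gives $\pi=0$ and $w+L_0^\top\zeta=0$. A
solution of $-\zeta'=Z^\top\zeta$ that is bounded on $\mathbb R$ is a trigonometric
polynomial. The coefficient of $e^{i\omega t}$ in $(p,w)$ lies in the kernel of
$\mathcal R(\omega)^*$. $\Box$

\subsection{Systems without zeros on the imaginary axis}

Our first theorem requires no lower bound on the weight.

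\begin{theorem}\label{thm1}
Let $(A,B)$ be controllable and $(A,C)$ observable. Assume that (\ref{rank}) holds
for all $\omega\in\mathbb R$. Then ${\bf N}(T,\gamma)$ has the finite-time turnpike
property for every norm $\|\cdot\|$ and every $\gamma>0$.
\end{theorem}
{\bf Proof.} {\em Step 1: smallness.} We claim that for all $R,\varepsilon>0$ there
is a $t_1$ such that the optimal extremals with $|x_0|\le R$ satisfy
\begin{equation}\label{small}
|x|+|p|\le\varepsilon\quad\mbox{on }[t_1,T-t_1].
\end{equation}
In this step $c$ may depend on $R$. By (\ref{ext}) and $p(T)=0$,
\[
h(t):=\langle p(t),x(t)\rangle=\int_t^T|u|^2+\gamma\|y\|\,ds\le2V(x_0)\le c .
\]
So $|p|\le c$ by (\ref{obs}). Let $j\le T$ be a positive integer. One of the first
$j$ unit intervals contributes at most $c/j$ to $h(0)$, and on this interval
$|x|\le c\,j^{-1/2}$. Since $h$ is nonincreasing, $h(j)\le c\,j^{-1/2}$.

Suppose that the claim is false. Then there are optimal extremals with horizons
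$T_\nu$ and times $t_\nu\to\infty$ such that $T_\nu-t_\nu\to\infty$ and
$|x_\nu(t_\nu)|+|p_\nu(t_\nu)|>\varepsilon$. Translate $t_\nu$ to zero. By the bound on
$h$ and (\ref{obs}), $u_\nu\to0$ in $L^2_{\rm loc}(\mathbb R)$ and $x_\nu(0)\to0$. The
functions $p_\nu$, $p_\nu'$ and $w_\nu$ are uniformly bounded. Along a subsequence,
$p_\nu$ converges locally uniformly and $w_\nu$ converges weakly$^*$. The limit is a
silent pair with $p(0)\ne0$, which contradicts Lemma \ref{lem2}.

{\em Step 2: a local energy inequality.} Let $\ell,\varepsilon,\kappa\in(0,1]$.
Consider an extremal with $|x|+|p|\le\varepsilon$ on an interval $I=[a,b]$ of length
at most $\ell$. For $0<\tau\le(b-a)/2$ put $I^\tau=[a+\tau,b-\tau]$, and define
\[
\mathcal E(I)=\|v\|_{L^2(I)}^2+\|y\|_{L^1(I)} .
\]
We show that, with $c$ independent of $I$, $\ell$, $\varepsilon$, $\kappa$ and $\tau$,
\begin{equation}\label{cacc}
\mathcal E(I^\tau)\le c\,(\ell+\varepsilon+\kappa)\,\mathcal E(I)
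+c\,\kappa^{-2n-3}\,\tau^{-2n-2}\,\mathcal E(I)^2 .
\end{equation}
All norms in this step are taken over $I$.

Because of the term $L_1y$, the output $y_i$ need not belong to $H^{n_i}$, so we
correct it first. Let $e'=Je+L_1y$, $e(a)=0$, and put $\eta=y-He$. By
(\ref{normal}),
\[
|e|\le c\|y\|_{L^1},\qquad \xi=[\eta]+e,\qquad \partial\eta=v,\qquad
\|\eta\|_{L^1}\le c\|y\|_{L^1}.
\]
For $0\le j<r\le n$ and $0<\delta\le b-a$ we have the interpolation inequality
\begin{equation}\label{interp}
\|g^{(j)}\|_{L^2}\le c\,\big(\delta^{r-j}\|g^{(r)}\|_{L^2}
+\delta^{-j-1/2}\|g\|_{L^1}\big).
\end{equation}
It follows from the inequality on the unit interval by scaling and summation over
subintervals with lengths between $\delta/2$ and $\delta$.

Choose $\chi\in C_c^\infty(a,b)$ with $0\le\chi\le1$, $\chi=1$ on $I^\tau$ and
$|\chi^{(j)}|\le c\tau^{-j}$ for $j\le n$. Put $\phi=\chi\eta$. The Leibniz rule and
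(\ref{interp}) with $\delta=\kappa\tau$ give
\begin{equation}\label{Lambda}
\|\mathcal D\phi-\chi U_1v\|_{L^2}+\|\xi\|_{L^2}\le c\Lambda,\qquad
\Lambda=\kappa\|v\|_{L^2}+(\kappa\tau)^{-n-1}\|y\|_{L^1}.
\end{equation}
The integral of the right-hand side of (\ref{test}) over $I$ is zero. We split it
into three terms. The first one satisfies
\[
\int_I\langle w+L^\top p,\phi\rangle\,dt\ge
\gamma\int_I\chi\|y\|\,dt-c\,(\ell+\varepsilon)\|y\|_{L^1}.
\]
Put $\theta_0(t)=e^{(t-a)M}\theta(a)$. The derivatives of $\theta_0$ up to order $n$ are
bounded by $c\varepsilon$. Moving all derivatives from $\phi$ to $\theta_0$, we get
\[
\Big|\int_I\langle M_2\theta_0,\mathcal D\phi\rangle\,dt\Big|
\le c\,\varepsilon\|y\|_{L^1}.
\]
By (\ref{theta}), $\|\theta-\theta_0\|_{L^2}\le c\,\ell\,(\|v\|_{L^2}+\|\xi\|_{L^2})$. Hence
$u-M_2\theta_0$ differs from $QU_1v$ by at most $c\,(\ell\|v\|_{L^2}+\Lambda)$ in $L^2$.
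Together with (\ref{Lambda}) this yields
\[
\int_I\langle u-M_2\theta_0,\mathcal D\phi\rangle\,dt\ge
\int_I\chi|QU_1v|^2dt-c\,\big(\ell\|v\|_{L^2}^2+\Lambda\|v\|_{L^2}+\Lambda^2\big).
\]
By Young's inequality,
\[
\Lambda\|v\|_{L^2}+\Lambda^2\le c\,\kappa\|v\|_{L^2}^2
+c\,\kappa^{-2n-3}\tau^{-2n-2}\|y\|_{L^1}^2 .
\]
Since $QU_1$ is injective, the sum of the three estimates gives (\ref{cacc}).

{\em Step 3: iteration.} Fix $\ell=\kappa$ so small that for all $\varepsilon\le\ell$
inequality (\ref{cacc}) implies
\[
\mathcal E(I^\tau)\le\tfrac14\,\mathcal E(I)+c_1\tau^{-2n-2}\mathcal E(I)^2 .
\]
Put $\tau_\nu=\tau_0\,2^{-\nu/(2n+2)}$, where $\tau_0$ is determined by
$\sum_{\nu\ge0}\tau_\nu=\ell/4$. Let $I_0$ be an interval of length $\ell$ on which
$|x|+|p|\le\varepsilon$, and let $I_{\nu+1}=I_\nu^{\tau_\nu}$. The functions $v$ and $y$
are linear in $(x,p)$, so $\mathcal E(I_0)\le c\varepsilon$. We can therefore fix
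$\varepsilon$, independently of the extremal, such that
$c_1\tau_0^{-2n-2}\mathcal E(I_0)\le\frac14$. By induction,
$\mathcal E(I_\nu)\le2^{-\nu}\mathcal E(I_0)$. Thus $y=0$ on the middle half of $I_0$.
In view of (\ref{small}), the theorem holds with $t_0=t_1+1$. $\Box$

\subsection{Systems with a zero on the imaginary axis}

A norm is {\em polyhedral} if its unit ball is a polytope. Examples are the sum
norm, the maximum norm and every norm on $\mathbb R$. For these norms Theorem
\ref{thm1} has a converse.

\begin{theorem}\label{thm2}
Let $(A,B)$ be controllable, $(A,C)$ observable and $\|\cdot\|$ polyhedral. Assume
that (\ref{rank}) holds for $\omega=0$ and fails for some real $\omega\ne0$. Let
$\gamma>0$.
\begin{enumerate}
\item[(a)] ${\bf N}(T,\gamma)$ does not have the finite-time turnpike property.
\item[(b)] Let $m=k=1$ and $\sigma>0$. Then there are initial states arbitrarily close
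to $x_d$ for which $y_\infty-y_d$ has unbounded support and
\[
\int_0^\infty e^{2\sigma t}\big(|u_\infty-u_d|^2+|x_\infty-x_d|^2\big)\,dt=\infty .
\]
\end{enumerate}
\end{theorem}
{\bf Proof.} We may decrease $\sigma$. So we fix $\sigma>0$ below the modulus of every
nonzero real part of an eigenvalue of $Z$ or $M$, and we write
$\|g\|_\sigma=\|e^{\sigma t}g\|_{L^2(0,\infty)}$. The constants $c$ may depend on $\sigma$,
but not on the parameters $\varepsilon,\delta\in(0,1)$ below.

{\em Step 1: silent pairs rarely touch the constraint.} Let $\mathcal W$ be the set of
the components $w$ of silent pairs with $\sup_t\|w(t)\|_*\le\gamma$. By Lemma
\ref{lem2}, it is a compact, translation invariant subset of a finite-dimensional
space of trigonometric polynomials with mean zero. We have
$\|w\|_*=\max_i\langle w,b_i\rangle$, where the $b_i$ are the vertices of the unit ball.
None of the analytic functions $\langle w(\cdot),b_i\rangle$ is identically $\gamma$.
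Hence $\|w(t)\|_*<\gamma$ almost everywhere, and by compactness
\begin{equation}\label{thin}
\Gamma(\delta):=\sup_{w\in\mathcal W}\,
{\rm meas}\,\{t\in[0,1]:\|w(t)\|_*>\gamma-\delta\}\to0\quad\mbox{as }\delta\to0 .
\end{equation}

{\em Step 2: choice of the initial states.} Take $(\hat p,\hat w)\neq0$ in the kernel of
$\mathcal R(\omega)^*$. By controllability, $\hat w\ne0$. The pair
$(p_*,w_*)={\rm Re}\,(e^{i\omega t}(\hat p,\hat w))$ is silent, and we scale it so that
$\max_t\|w_*(t)\|_*=\gamma$. Every trajectory with finite cost on $(0,\infty)$ satisfies
\begin{equation}\label{moment}
\langle p_*(0),x(0)\rangle=\int_0^\infty\langle w_*,y\rangle\,dt .
\end{equation}
Let $x_\varepsilon$ be the minimizer of
\[
x_0\mapsto V(x_0)+\tfrac12|x_0|^2-(1+\varepsilon)\langle p_*(0),x_0\rangle ,
\]
and let $(u,x,y)$ solve ${\bf N}(\infty,\gamma)$ with this initial state. The minimum is
at most zero. By (\ref{moment}) this means
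\begin{equation}\label{basic}
\tfrac12|x_\varepsilon|^2+\tfrac12\|u\|_{L^2}^2
+\int_0^\infty\gamma\|y\|-\langle w_*,y\rangle\,dt
\le\varepsilon\langle p_*(0),x_\varepsilon\rangle\le c\,\varepsilon\|y\|_{L^1}.
\end{equation}
The integrand is nonnegative. So the first inequality gives
$|x_\varepsilon|\le c\varepsilon$, and its left-hand side is at most $c\varepsilon^2$. Then
$\|y\|_{L^1}\le c\varepsilon$ by (\ref{moment}). With (\ref{obs}) we obtain
\begin{equation}\label{size}
\sup_t|x(t)|\le c\,\varepsilon,\qquad
\int_0^\infty\gamma\|y\|-\langle w_*,y\rangle\,dt\le c\,\varepsilon^2 .
\end{equation}

For each $T$, our trajectory minimizes the continuous convex functional
\[
\tfrac12|x(0)|^2-(1+\varepsilon)\langle p_*(0),x(0)\rangle
+\int_0^T\tfrac12|u|^2+\gamma\|y\|\,dt+V(x(T))
\]
of $(x(0),u)$. Hence it is an extremal on $[0,T]$ with
\begin{equation}\label{trans}
p(0)=(1+\varepsilon)\,p_*(0)-x_\varepsilon .
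\end{equation}
Taking a weak$^*$ limit point of the multipliers $w$ for $T\to\infty$, we get an
extremal on $[0,\infty)$ that satisfies (\ref{trans}). By (\ref{obs}), $p$ is bounded.

{\em Step 3: the multiplier at infinity.} Assume that
$\alpha:=\|u\|_\sigma+|x_\varepsilon|$ is finite. Let $P$ be the spectral projection for
the eigenvalues of $-Z^\top$ with negative real part, and put
\[
\zeta_1(t)=P\zeta(t)+\int_t^\infty e^{(s-t)Z^\top}(I-P)F_0^\top u(s)\,ds .
\]
Lemma \ref{lem2} gives $p_*=(0,\zeta_*)$ with $P\zeta_*=0$. So
$|P\zeta(0)|\le c|x_\varepsilon|$ by (\ref{trans}). Variation of constants in (\ref{adj})
and the choice of $\sigma$ now yield
\[
\|\zeta_1\|_\sigma+\sup_{t\ge0}e^{\sigma t}|\zeta_1(t)|\le c\,\alpha .
\]
The function $\zeta_\infty=\zeta-\zeta_1$ solves $-\zeta_\infty'=Z^\top\zeta_\infty$, is
bounded for $t\ge0$, and satisfies $P\zeta_\infty=0$. Hence it is a trigonometric
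polynomial. The same holds for $\zeta_\infty-(1+\varepsilon)\zeta_*$, whose value at $t=0$
is bounded by $c\alpha$. Such solutions form a finite-dimensional space. For
$w_\infty=-L_0^\top\zeta_\infty$ we therefore have
\[
\sup_t\|w_\infty(t)-(1+\varepsilon)w_*(t)\|_*\le c\,\alpha .
\]
Choose $t_\nu\to\infty$ with $\zeta_\infty(\cdot+t_\nu)\to\zeta_\infty$. As in the proof of
Theorem \ref{thm1}, a subsequence of the translates $(p,w)(\cdot+t_\nu)$ converges to a
silent pair. Its $\zeta$-component is $\zeta_\infty$, so by Lemma \ref{lem2} its
multiplier is $w_\infty$. Thus $w_\infty\in\mathcal W$. Since $\|w_*\|_*$ attains the value
$\gamma$, we conclude that
\begin{equation}\label{lower}
\varepsilon\le c\,\alpha .
\end{equation}

{\em Step 4: proof of (a).} Suppose that $y=0$ on $[t_0,\infty)$. On this half-line
$\xi=0$ and $v=0$ by (\ref{normal}), so $\theta'=M\theta$ and $u=M_2\theta$ by
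(\ref{theta}). We know that $u\in L^2$ and $x(t)\to0$. Hence the restriction of $(u,x)$
to $[t_0,\infty)$ lies in a fixed finite-dimensional space of exponential polynomials
whose exponents have real parts below $-\sigma$. It follows that
\begin{equation}\label{locked}
\|x\|_\sigma<\infty,\qquad \|u\|_\sigma\le c(t_0)\,\|u\|_{L^2}.
\end{equation}

If the finite-time turnpike property holds, then by (\ref{limit}) one $t_0$ serves for
all small $\varepsilon$. Now (\ref{lower}), (\ref{locked}) and (\ref{basic}) give
$\varepsilon\le c\|y\|_{L^1(0,t_0)}$, where $c$ depends on $t_0$. We split $(0,t_0)$
according to whether $\|w_*\|_*>\gamma-\delta$ or not. By (\ref{size}),
\[
\varepsilon\le c\,\|y\|_{L^1(0,t_0)}\le
c\,\big(\varepsilon\,\Gamma(\delta)+\varepsilon^2/\delta\big).
\]
For $\delta=\sqrt\varepsilon$ and $\varepsilon\to0$ this contradicts (\ref{thin}).

{\em Step 5: proof of (b).} Here $L_1=0$, $\xi=[y]$, and $v_0$ is absent. Suppose that
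$\alpha$ and $\beta:=\|x\|_\sigma+|x_\varepsilon|$ are both finite. We show that this is
impossible for small $\varepsilon$. By (\ref{locked}), both assertions of (b) follow.

Let $\chi$ be smooth and nonincreasing, with $\chi=1$ on $(-\infty,0]$ and $\chi=0$ on
$[1,\infty)$. For $S>0$ put $\psi(t)=e^{2\sigma t}\chi(t-S)$, and integrate (\ref{test})
over $(0,\infty)$ with $\phi=\psi y$. We have
\[
\pi(0)=-\xi(0),\quad w+L^\top p=w-w_\infty+L_0^\top\zeta_1,\quad
|\mathcal D\phi-\psi u|\le c\,e^{2\sigma t}|x| .
\]
For $S\to\infty$, monotone convergence gives
\[
\|u\|_\sigma^2+\int_0^\infty e^{2\sigma t}\big(\gamma\|y\|-w_\infty y\big)\,dt
\le c\,\alpha\beta .
\]
Since also $|x_\varepsilon|^2\le\alpha\beta$, this implies
\begin{equation}\label{weighted}
\alpha\le c\,\beta,\qquad
\int_0^\infty e^{2\sigma t}\big(\gamma\|y\|-w_\infty y\big)\,dt\le c\,\beta^2 .
\end{equation}

Next we bound $\beta$ by $\|y\|_\sigma$. The matrix $Z+\sigma I$ has no imaginary eigenvalue
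and $\|z\|_\sigma$ is finite. So $z'=Zz+L_0y$ implies
$\|z\|_\sigma\le c\,(\|y\|_\sigma+|x_\varepsilon|)$. By (\ref{weighted}),
$\|v\|_\sigma\le c\beta$, and (\ref{interp}) on unit intervals gives
$\|\xi\|_\sigma\le\frac12\beta+c\|y\|_\sigma$. Moreover, by (\ref{basic}) and (\ref{lower}),
\[
|x_\varepsilon|^2\le c\,\varepsilon\|y\|_{L^1}\le c\,\beta\|y\|_\sigma .
\]
These three estimates and Young's inequality yield $\beta\le c\|y\|_\sigma$.

Finally we split $\|y\|_\sigma^2$ according to whether $\|w_\infty\|_*>\gamma-\delta$ or not.
By (\ref{obs}), the first part is at most
\[
c\,\Gamma(\delta)\sum_{j\ge0}e^{2\sigma j}\max_{[j,j+1]}|y|^2\le c\,\Gamma(\delta)\,\beta^2 .
\]
On the remaining set, $|y|^2\le c\,\varepsilon\,\delta^{-1}(\gamma\|y\|-w_\infty y)$ by
(\ref{size}). With (\ref{weighted}) we arrive at
\[
\beta^2\le c\,\|y\|_\sigma^2\le c\,\big(\Gamma(\delta)+\varepsilon/\delta\big)\,\beta^2 .
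\]
For $\delta=\sqrt\varepsilon$ and small $\varepsilon$ this forces $\beta=0$, hence $\alpha=0$.
This contradicts (\ref{lower}). $\Box$

\begin{remark}
\rm If the norm is polyhedral and every constant output is holdable, Theorems
\ref{thm1} and \ref{thm2} show that the finite-time turnpike property is equivalent to
(\ref{rank}) for all real $\omega$. In particular, it depends neither on the weight nor
on the choice of the polyhedral norm.
\end{remark}

\section{Results for infinite-dimensional systems}\label{pde}

For hyperbolic equations, a boundary trace can depend on the boundary control through
pure delays. Then there is no smoothing, and smallness in $L^2$ does not imply
pointwise smallness. We use a different argument, which allows arbitrary delays,
commensurable or not.

\subsection{Systems in input--output form}

Let $\mathcal M$ be the class of finite real matrix-valued measures on $\mathbb R$ that are
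the sum of countably many point masses and an integrable density. This class is closed
under convolution. For $\lambda\in\mathcal M$ we write $|\lambda|$ for the variation measure,
$S_\lambda g=\lambda*g$, and $\hat\lambda(\omega)=\int e^{-i\omega s}\lambda(ds)$. We consider
nodal profiles of the form
\begin{equation}\label{io}
y(t)=f(t)+\int_{[0,t]}\mu(ds)\,u(t-s).
\end{equation}
Here $\mu\in\mathcal M$ has size $k\times m$ and is supported in $[0,\infty)$. The free
response $f\in L^2_{\rm loc}([0,\infty);\mathbb R^k)$ contains the effect of the initial
state. We assume that there is a vector $f_\infty$ with
\begin{equation}\label{free}
\lim_{t\to\infty}\|f-f_\infty\|_{L^\infty(t,\infty)}=0 .
\end{equation}
Put $G=\hat\mu$. The counterpart of (\ref{rank}) is that for some $g_0>0$
\begin{equation}\label{unif}
G(\omega)G(\omega)^*\ge g_0\,I\quad\mbox{for all }\omega\in\mathbb R .
\end{equation}

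The next lemma transfers a contraction property from $L^2$ to $L^\infty$. It is a variant
of known spectral invariance results for convolution and convolution-dominated
operators, see \cite{Ba} and \cite{K}. We prove the uniform version that we need. Let
$a_j(\lambda)$ be the supremum of the operator norms on $L^\infty(\mathbb R;\mathbb R^k)$ of
the products
\[
\Theta_0S_\lambda\Theta_1S_\lambda\cdots S_\lambda\Theta_j ,
\]
where the $\Theta_i$ are multiplications by measurable matrix functions with
$|\Theta_i(t)|\le1$.

\begin{lemma}\label{lem3}
If $\lambda\in\mathcal M$ has size $k\times k$ and
$\rho=\sup_\omega|\hat\lambda(\omega)|<1$, then $a_j(\lambda)\to0$ as $j\to\infty$.
\end{lemma}
{\bf Proof.} The Fourier transform of the atomic part of $\lambda$ is almost periodic, and
that of the density tends to zero. So the former is also bounded by $\rho$. Choose
$\varepsilon>0$ with $\rho+2\varepsilon<1$, and put $q=\rho+\varepsilon$. Write
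$\lambda=\alpha+\beta+\nu$, where $\alpha$ consists of $d<\infty$ of the point masses, $\beta$
is a bounded density, both are supported in some interval $[-R,R]$, and
$|\nu|(\mathbb R)\le\varepsilon$. Then $S_\alpha$ and $S_{\alpha+\beta}$ have norm at most $q$
on $L^2$.

A product with $j$ factors $S_\alpha$ has the form $g\mapsto\sum_sb_s(\cdot)\,g(\cdot-s)$, with
at most $(j+1)^d$ distinct shifts $s$. Its norm on $L^2$ is at most $q^j$. Applying it to
functions supported in intervals shorter than the gaps between the shifts, we see that
$\|b_s\|_{L^\infty}\le q^j$. Hence $a_j(\alpha)\le(j+1)^dq^j$.

In a product with $j$ factors $S_{\alpha+\beta}$, we separate the term without $\beta$ and
group the others by the position $i$ of the leftmost $\beta$. The function
\[
S_\beta\Theta_iS_{\alpha+\beta}\cdots S_{\alpha+\beta}\Theta_j\,g ,
\]
restricted to a unit interval, depends only on the values of $g$ in an interval of length
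$2jR+1$. By the Cauchy--Schwarz inequality it is bounded by
$\|\beta\|_{L^2}\,q^{j-i}(2jR+1)^{1/2}\|g\|_{L^\infty}$. The factors to its left contribute at
most $a_{i-1}(\alpha)$. Summation over $i$ gives $a_j(\alpha+\beta)\le c\,(j+1)^{d+2}q^j$.

Finally we expand $S_\lambda=S_{\alpha+\beta}+S_\nu$. The operator $S_\nu$ is an integral, with
respect to $|\nu|$, of translations multiplied by matrices of norm at most one. A
translation commutes with convolutions, and moving it past $\Theta_i$ only replaces
$\Theta_i$ by a translate. Therefore
\[
a_j(\lambda)\le\sum_{i=0}^j\binom ji\varepsilon^i\,a_{j-i}(\alpha+\beta)
\le c\,(j+1)^{d+2}(q+\varepsilon)^j ,
\]
which tends to zero. $\Box$

\subsection{An optimal control problem with $L^1$-tracking of the nodal profile}

Now let $u_d\in\mathbb R^m$ and $y_d\in\mathbb R^k$ be arbitrary. In particular, the control
$u_d$ need not hold the target. Consider
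\[
{\bf L}(T,\gamma)\left\{
\begin{array}{l}
\min\limits_{u\in L^2(0,T;\mathbb R^m)}\
\int_0^T\tfrac12|u-u_d|^2+\gamma\,\|y-y_d\|\,dt\\[2mm]
\mbox{subject to (\ref{io}).}
\end{array}\right.
\]
The objective is continuous and strongly convex, so there is a unique solution
$(u_T,y_T)$. If (\ref{unif}) holds, we define
\[
\bar w=\big(G(0)G(0)^\top\big)^{-1}\big(f_\infty+G(0)u_d-y_d\big),\qquad
\gamma_*=\|\bar w\|_* .
\]
The vector $\bar w$ is the Lagrange multiplier of the static problem with exact tracking.
It vanishes if $u_d$ holds the target.

\begin{theorem}\label{thm3}
Let $\mu\in\mathcal M$ and assume (\ref{free}) and (\ref{unif}). Let $\|\cdot\|$ be any norm.
If $\gamma>\gamma_*$, there is a $t_0$ such that for all $T>2t_0$ the solution of
${\bf L}(T,\gamma)$ satisfies
\[
y_T(t)=y_d\quad\mbox{for almost all }t\in[t_0,T-t_0].
\]
If $0<\gamma<\gamma_*$, there is no such $t_0$.
\end{theorem}
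{\bf Proof.} Put $Y=y_T-y_d$. The optimality conditions provide a function $w$ on $(0,T)$
such that, almost everywhere,
\[
u_T(t)=u_d-\int_{[0,T-t]}\mu(ds)^\top w(t+s),\qquad
\|w\|_*\le\gamma,\qquad\langle w,Y\rangle=\gamma\|Y\| .
\]
Let $W=w-\bar w$ on $(0,T)$ and $W=0$ elsewhere, so that $|W|\le c$. Define
$\tilde\mu(\cdot)=\mu(-\,\cdot)^\top$ and $\kappa=\mu*\tilde\mu$. Then $\kappa\in\mathcal M$ and
$\hat\kappa=GG^*$. The control $\bar u=u_d-G(0)^\top\bar w$ satisfies
$f_\infty+G(0)\bar u=y_d$. Hence on $(0,T)$
\begin{align*}
u_T(t)-\bar u&=-(\tilde\mu*W)(t)+\mu((T-t,\infty))^\top\bar w,\\
Y(t)&=f(t)-f_\infty+\int_{[0,t]}\mu(ds)\,(u_T(t-s)-\bar u)-\mu((t,\infty))\,\bar u .
\end{align*}
Inserting the first equation into the second, we obtain
\begin{equation}\label{Y}
Y=-\kappa*W+r\quad\mbox{on }(0,T),
\end{equation}
where
\begin{equation}\label{r}
|r(t)|\le|f(t)-f_\infty|+c\,|\mu|((t,\infty))+c\,|\mu|((T-t,\infty)).
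\end{equation}

Let $\gamma>\gamma_*$. Put $\tau=1/\sup_\omega|G(\omega)|^2$ and $\lambda=\delta_0I-\tau\kappa$. By
(\ref{unif}), $|\hat\lambda|\le1-\tau g_0<1$. On $(0,T)$ we have
$\langle W,Y\rangle\ge(\gamma-\gamma_*)\|Y\|\ge0$, and therefore
\[
|W|\le|W+\tau Y|=|S_\lambda W+\tau r| .
\]
So there is a measurable matrix function $\Theta$ with $|\Theta|\le1$, equal to zero outside
$(0,T)$, such that
\[
W=\Theta S_\lambda W+h\quad\mbox{on }\mathbb R,\qquad h=\tau\Theta r .
\]
This equation shows that $|h|\le c$. Iterating it $j$ times gives
\[
|W|\le c\,a_j(\lambda)+\sum_{i=0}^{j-1}|\lambda|^{*i}*|h| .
\]
Let $\varepsilon>0$. By Lemma \ref{lem3} we can fix $j$ such that the first term is at most
$\varepsilon$. The measure $\sum_{i<j}|\lambda|^{*i}$ is finite and independent of $T$. The
function $h$ is bounded, and by (\ref{r}) and (\ref{free}) it tends to zero, uniformly in
$T$, as $\min(t,T-t)\to\infty$. Hence there is a $t_0$, independent of $T$, such that
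$|W|\le2\varepsilon$ almost everywhere on $[t_0,T-t_0]$. If $\varepsilon$ is small enough, then
$\|w\|_*<\gamma$ there, and $\langle w,Y\rangle=\gamma\|Y\|$ forces $Y=0$.

Conversely, let $\gamma>0$ and suppose that $Y=0$ on $[t_0,T-t_0]$ for all $T>2t_0$. We
average (\ref{Y}) over this interval and let $T\to\infty$. The mean of $r$ tends to zero by
(\ref{r}). So does the mean of $\kappa*W-\hat\kappa(0)W$, because $W$ is bounded and $\kappa$ is
finite. As $\hat\kappa(0)$ is invertible, the mean of $w$ tends to $\bar w$. Hence
$\gamma_*\le\gamma$. $\Box$

\begin{remark}
\rm The optimal control is bounded. So if $f$ is essentially unbounded on every half-line,
no $t_0$ exists. Thus (\ref{free}) cannot be replaced by decay in $L^2$.
\end{remark}

\section{Examples}\label{examples}

The first example is mechanical. The other two are governed by hyperbolic partial
differential equations.

\begin{example}
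\rm A force $u$ acts on an oscillator that carries a vibration absorber with damping
$b\ge0$:
\[
q_1''+q_1=(q_2-q_1)+b\,(q_2'-q_1')+u,\qquad q_2''=(q_1-q_2)+b\,(q_1'-q_2').
\]
For the output $y=q_1$ the transfer function is
\[
\frac{s^2+bs+1}{(s^2+bs+2)(s^2+bs+1)-(bs+1)^2}.
\]
At a root of the numerator the denominator equals $-s^4\neq0$, so the system is
controllable and observable. For $b>0$, Theorem \ref{thm1} applies for every $\gamma>0$. For
$b=0$ the zeros are $\pm i$. By Theorem \ref{thm2}, for every $\gamma>0$ there are then
initial states from which the optimal control on $(0,\infty)$ never brings the first mass to
permanent rest at the target.
\end{example}

\begin{example}
\rm The following model of a pipe is taken from Example 5 of \cite{GSZ}, where the pipe is
assumed to be short. Let $D={\rm diag}(d_+,d_-)$ with $d_-<0<d_+$, and let $N(x)$ be a
continuous real $2\times2$ matrix with $N+N^\top\ge0$. For a constant $R_-$ and any length
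$\ell>0$ consider
\[
\begin{array}{l}
r_t+Dr_x=-N(x)\,r\ \mbox{ for }x\in(0,\ell),\qquad r(0,\cdot)=0,\\[1mm]
r_+(t,0)=u(t),\qquad r_-(t,\ell)=R_-,\qquad y(t)=r_+(t,\ell).
\end{array}
\]
Put $t_\pm=\ell/|d_\pm|$ and extend $r$ by zero to $t<0$. We solve the equation in the
$x$-direction, starting from $x=\ell$, by successive approximation along the
characteristics. This gives
\[
u(t-t_+)=c_0\,y(t)+(K*y)(t)+g(t).
\]
Here $c_0>0$, the kernel $K$ is bounded and supported in $[0,t_++t_-]$, and $g$ is the
contribution of $R_-$. It is bounded, zero for $t<0$ and constant for $t>t_++t_-$.

Let $\Delta(s)=c_0+\int e^{-st}K(t)\,dt$. Then $e^{st_+}\Delta(s)=\varrho_+(0)$, where
$D\varrho'=-(s+N)\varrho$ and $\varrho(\ell)=(1,0)$. For ${\rm Re}\,s\ge0$ the function
$\langle D\varrho,\varrho\rangle$ is nonincreasing in $x$. Hence $|\varrho_+(0)|\ge1$, and $\Delta$ has
no zero in the closed right half-plane. By the Paley--Wiener theorem
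\cite[Chapter 2, Theorem 4.1]{GLS}, this implies that $c_0\delta_0+K$ has a convolution inverse
$c_0^{-1}\delta_0+K_1$ with $K_1\in L^1(0,\infty)$. So (\ref{io}) and (\ref{free}) hold with
$\mu\in\mathcal M$, and
\[
|G(\omega)|=|\Delta(i\omega)|^{-1}\ge(c_0+\|K\|_{L^1})^{-1}.
\]
Thus Theorem \ref{thm3} applies for every length. For the control cost $\frac12u^2$ the
threshold is $\gamma_*=|y_d-f_\infty|/G(0)^2$.
\end{example}

\begin{example}\label{network}
\rm Consider the wave equation with speed one on three edges that meet at a junction, with
continuity and the Kirchhoff condition. The wave that leaves the junction along an edge is
$\frac23$ of the sum of the arriving waves, minus the wave that arrives along this edge. The
control $u$ is the wave that enters at the end of the first edge, and $y$ is the wave that
arrives at the end of the second. These two ends do not reflect, and the two edges have total
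length $\ell$. The third edge is a side branch of length $\frac12$, whose end has the
reflection coefficient $\rho\in[0,1]$. The initial state is zero. Then $f=0$ and
\[
\mu=\sum_{j\ge0}\mu_j\,\delta_{\ell+j},\qquad
\sum_{j\ge0}\mu_jz^j=\frac{2\,(1+\rho z)}{3+\rho z}.
\]
Since $\mu_0\neq0$, every profile in $L^2(\ell,T)$ can be produced by solving (\ref{io})
recursively for $u$. So the nodal profile is exactly controllable for all $\rho$ and all
$T>\ell$. For $\rho<1$ we have $|G|\ge(1-\rho)/2$, and Theorem \ref{thm3} applies.

Now let the branch be closed, that is $\rho=1$. Then $G(0)=1$ and $G(\pi)=0$. Take
$u_d=y_d=1$, $\|\cdot\|=|\cdot|$ and any $\gamma>0$. The control $u=1$ generates the profile
$y^\circ$ with $y^\circ=0$ on $(0,\ell)$ and
\[
y^\circ-1=\big(-\tfrac13\big)^{j+1}\quad\mbox{on }(\ell+j,\ell+j+1),\quad j\ge0 .
\]
Put $w=\gamma\,{\rm sign}(y^\circ-1)$, and let $\Phi_T(U)$ be the cost of the control $1+U$ on
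$(0,T)$. By convexity,
\[
\Phi_T(U)\ge\Phi_T(0)+\int_0^T\tfrac12U^2+b_T\,U\,dt,\qquad
b_T(t)=\sum_{j:\ t+\ell+j<T}\mu_j\,w(t+\ell+j).
\]
Since $w$ alternates and $\sum_j(-1)^j\mu_j=0$, we have $|b_T(t)|\le c\,3^{t-T}$. Letting
$T\to\infty$ gives
\[
\Phi_\infty(U)\ge\Phi_\infty(0)+\tfrac12\|U\|_{L^2}^2\quad\mbox{for all }U\in L^2(0,\infty).
\]
The functions $u_T-1$, extended by zero, are bounded in $L^2(0,\infty)$. Each weak limit point
$U$ satisfies $\Phi_\infty(U)\le\Phi_\infty(0)<\infty$, so $U=0$. Hence $y_T$ converges weakly on
bounded intervals to $y^\circ$, which never equals the target. For no weight $\gamma$ is there a
$t_0$ as in Theorem \ref{thm3}.
\end{example}

\section{Conclusion}\label{conclusion}

An $L^1$-tracking term can force an output to equal its target exactly, without a prescribed
arrival time and with a weight that does not depend on the horizon. For controllable and
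observable ordinary differential equations, full row rank of the Rosenbrock matrix on the
imaginary axis is sufficient. It is also necessary if the norm is polyhedral and every
constant output is holdable. For the systems of Section \ref{pde}, a uniform rank condition is
sufficient for all weights above the dual norm of the static multiplier, and this threshold
cannot be lowered.

Theorem \ref{thm2} does not cover non-polyhedral norms or a loss of rank at $\omega=0$. For the
latter we have only Example \ref{ex1}. In infinite dimension, Example \ref{network} shows that
(\ref{unif}) cannot be omitted, but we do not claim that it is necessary. The case
$\gamma=\gamma_*$ is also left open.

\end{document}
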